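# Lower bounds for exact separation over 0-1 knapsack polytopes with small weights

Claude

*Autonomous unpublished manuscript*

**Abstract** Cover, extended cover and weight inequalities can be separated in pseudo-polynomial time. We prove two lower bounds for stronger knapsack cuts, both with polynomially bounded weights. First, separation is strongly NP-hard for sequentially lifted pack inequalities and for sequentially lifted cover inequalities, with or without down-lifting. Second, the standard row generation algorithm for the knapsack polytope itself can need $2^{\Omega(n)}$ rounds on $n$ items, at a point of polynomial encoding length. This is optimal up to the constant in the exponent. It holds in the second of two warm-started calls, for every rule that adds only constraints whose violation is within a constant factor of the maximum. It also holds from a cold start, for the exact rule and for the heuristic-first rule of Kaparis and Letchford, under a convention on zero-profit items.

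**Keywords** Integer programming · Knapsack problems · Cutting planes · Computational complexity

**Mathematics Subject Classification** 90C10 · 90C57 · 90C60

## 1 Introduction

Given *weights* $a\in\mathbb Z^n_+$ and a *capacity* $b\ge \max_j a_j$, the *0-1 knapsack polytope* is

$$KP(a,b)=\operatorname{conv}\{x\in\{0,1\}^n : a^Tx\le b\}.$$

Its valid inequalities serve as cutting planes for any 0-1 linear program having $a^Tx\le b$ among its rows. The *separation problem* for a class of inequalities asks whether a given point $x^*\in[0,1]^n$ violates a member of the class and, if so, for such a member.

Weights are often small in practice, so it matters which separation problems can be solved in pseudo-polynomial time. Kaparis and Letchford [15] gave such algorithms for extended cover and weight inequalities. The best bounds in their experiments, however, came from *lifted cover inequalities* (LCIs), *lifted pack inequalities* (LPIs) and general facets. They separated the first two classes heuristically. For the third, they enhanced a row generation algorithm of Boccia [4], without bounding its running time.

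We establish limits on both approaches. The paper is organised as follows:

- Sect. 2 recalls the definitions and earlier work.
- Sect. 3 shows that separation of sequentially lifted LPIs and LCIs is strongly NP-hard, with or without down-lifting. Unless $P=NP$, the heuristics of [15] therefore have no exact pseudo-polynomial counterpart.
- Sect. 4 builds a knapsack with polynomially bounded weights on which row generation simulates a binary counter with $\Omega(n)$ bits.
- Sect. 5 deduces a tight bound of $2^{\Omega(n)}$ rounds. In the second of two warm-started calls, it applies to every rule that adds only constraints within a constant factor of the largest violation. From a cold start, it applies to the rules of [4] and [15], under a convention on zero-profit items.
- Sect. 6 contains concluding remarks.

We write $N=\{1,\dots,n\}$ and $v(S)=\sum_{j\in S}v_j$. A set $S\subseteq N$ is a *pack* if $a(S)\le b$, and a *cover* otherwise.

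## 2 Literature review

### 2.1 Lifted cover and lifted pack inequalities

Let $S\neq\emptyset$ and $D$ be disjoint sets of items, where $D$ is a pack. Fix the variables in $D$ at one and those outside $S\cup D$ at zero. We then have a valid *seed* inequality:

$$x(S)\le |S|-1\quad\text{if } S\cup D \text{ is a cover},\qquad \sum_{j\in S}a_jx_j\le a(S)\quad\text{if } S\cup D\text{ is a pack}.$$

*Sequential lifting* frees the fixed variables one at a time. Let $\alpha^Tx\le\alpha_0$ be the current inequality. Let $\mu$ be the maximum of $\alpha^Tx$ over feasible 0-1 points when $x_k$ is switched to its other value and the other fixed variables stay fixed. If $k\notin D$, *up-lifting* sets $\alpha_k=\alpha_0-\mu$. If $k\in D$, *down-lifting* sets $\alpha_k=\mu-\alpha_0$ and changes the right-hand side to $\mu$. Any order is allowed, provided that each $\mu$ exists.

In this paper, LCIs and LPIs are the inequalities obtained in this way from the two seeds. They are *simple* if $D=\emptyset$. See [3,18,19] for LCIs and [1,15] for LPIs. Two facts follow by induction on the lifting steps:

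- **(L1)** All coefficients, and the right-hand side, are integer multiples of the greatest common divisor of the seed coefficients.
- **(L2)** An LPI holds with equality at the pack $S\cup D$.

The lifting scheme of Hoffman and Padberg [13], used in [15], gives special treatment only to variables with $x_j^*\in\{0,1\}$. For $x^*\in(0,1)^n$ it yields the simple inequalities.

### 2.2 Complexity of separation

Separation is NP-hard for cover inequalities [17] and LCIs [11]. Del Pia, Linderoth and Zhu [7] proved the same for extended cover and weight inequalities, answering a question in [15]. Chen and Dai [6] showed that merely computing a general LCI is NP-hard. These results do not settle the case of small weights, where each lifting coefficient can be found by dynamic programming and $KP(a,b)$ itself can be separated in polynomial time (Boyd [5]). We know of no published hardness result for separating sequentially lifted LPIs.

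### 2.3 Row generation

A point $x^*\ge0$ lies in $KP(a,b)$ if and only if the linear program

$$\max\{(x^*)^T\alpha:\ \alpha(P)\le1\text{ for every pack }P,\ \alpha\in[0,1]^n\}\tag{1}$$

has value at most one. Boccia's algorithm [2,4] keeps a *pool* of packs. In each *round*, it solves (1) restricted to the pool and adds a pack of maximum *violation* $\alpha(P)-1$. It stops when no pack is violated. A *cold start* uses an empty initial pool. In dual terms, this is the column generation method of Gilmore and Gomory [10] with 0-1 patterns.

Three enhancements in [15] concern us:

- The algorithm is called only if no violated LCI has been found.
- A heuristic is tried before the exact search for a pack. It scans all items in non-increasing order of $\alpha_j/a_j$, inserting those that fit. It then makes improving moves, each of which deletes one item and inserts others. We call this the *heuristic-first* rule.
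- A *warm start* initialises the pool with the pool constraints that were binding at the end of the previous call.

The algorithm is a case of Kelley's method [16]. Nemirovski's example (see [12, Chap. XV]) shows that this method can be exponentially slow for general convex functions. Zhang and Sandholm [20] give exponential bounds for the related double oracle algorithm. Neither example is a knapsack problem.

Our construction borrows two general ideas. Binary counters are familiar from lower bounds for pivoting rules (e.g., Friedmann [8]), and the reduction of linear systems to equations with few terms from Itai [14].

## 3 On LCI and LPI separation

In this section, one reduction handles all four classes: simple and general, cover and pack. Here and in Sect. 4 we use the following classical device.

**Lemma 1** *Let $\gamma_j=j+3\nu j^2+9\nu^3j^3$ for $j=1,\dots,\nu$. Then $\gamma_j\le13\nu^6$, and distinct three-element sets $A$ have distinct sums $\gamma(A)$.*

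*Proof* The bound is immediate. Since $\sum_{j\in A}j<3\nu$ and $\sum_{j\in A}j^2<3\nu^2$, the number $\gamma(A)$ determines the first three power sums of $A$. These determine $A$, by Newton's identities. □

### 3.1 The instance

Let $\mathcal T$ be a family of three-element sets with union $V=\{1,\dots,\nu\}$. It is NP-complete to decide whether the system

$$y\ge0,\qquad y(A)=1\quad(A\in\mathcal T)\tag{2}$$

has an integer solution. This is one-in-three satisfiability without negated literals [9, problem LO4].

Put $c_j=40\nu^6+\gamma_j$ for $j\in V$, and $H=2c(V)+1$. For each $A\in\mathcal T$, add an item $j_A$ with $c_{j_A}=H-c(A)$. Call all these items *large*.

A set of large items with $c$-sum $H$ contains exactly one item $j_A$, since $c_{j_A}>H/2$ and $c(V)<H$. Its other members have sum $c(A)$, so there are three of them, and they form $A$ by Lemma 1. Thus the sets with $c$-sum $H$ are precisely the sets $A\cup\{j_A\}$.

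Give each large item the weight $Hc_j$. Add a set $U$ of $H$ *unit* items of weight $H+1$, and let $b=H^2<n^2$. A set $Q$ of large items, together with $k$ unit items, is a pack if and only if

$$c(Q)+k\le H-1,\qquad\text{or}\qquad k=0\ \text{ and }\ c(Q)=H.\tag{3}$$

We list the following packs:

- $U\setminus\{i\}$, for each $i\in U$;
- $j_A$ together with some $H-1-c_{j_A}$ unit items, for each $A\in\mathcal T$;
- $A\cup\{j_A\}$, for each $A\in\mathcal T$.

Let $M$ be the number of listed packs and $\bar x$ the average of their incidence vectors. Set

$$\eta=1/(2H^3),\qquad x^*=(1+\eta/M)\,\bar x.$$

Every item is in some listed pack and missing from another, so $x^*\in(0,1)^n$. The packs of the first kind weigh $b-1$, so $a^T\bar x\le b-1/M$ and hence $a^Tx^*\le b$.

For a solution $y$ of (2), extended by $y_{j_A}=0$, consider

$$x(U)+\sum_{j\text{ large}}(c_j-y_j)x_j\le H-1.\tag{4}$$

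This inequality is valid by (3). It is tight at all listed packs, so $x^*$ violates it. As $y=(1/3,\dots,1/3)$ solves (2), the point $x^*$ always lies outside $KP(a,b)$.

### 3.2 Strong NP-hardness

**Proposition 1** *If $y$ is an integer solution of (2), then (4) is a simple LCI, and $H+1$ times (4) is a simple LPI.*

*Proof* Up-lifting reproduces a valid inequality that agrees with the seed, provided that each lifted item lies in a tight pack whose other members are seed items or were lifted earlier.

Start from the minimal cover $U$. First lift each large item $j$ with $y_j=0$, using the tight pack made of $j$ and $H-1-c_j$ unit items. Then lift each $j$ with $y_j=1$, using a pack $A\cup\{j_A\}$ with $j\in A$. For the LPI, start from the pack $U\setminus\{i\}$, lift $i$ using another pack of the first kind, and continue as before. □

**Proposition 2** *If $x^*$ violates any LCI or LPI, then (2) has an integer solution.*

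*Proof* Let $\alpha^Tx\le\alpha_0$ be the violated inequality. From $\alpha^T\bar x\le\alpha_0<\alpha^Tx^*$, we find that $\alpha_0>0$ and that the slacks of the listed packs sum to less than $\eta\alpha_0$.

By the packs of the first kind, the coefficients of any two unit items differ by at most $\eta\alpha_0$. Each is therefore at least

$$\frac{(1-\eta)\alpha_0}{H-1}-\eta\alpha_0\ \ge\ \frac{\alpha_0}{H}.$$

Every large item lies in a pack of the third kind, where it can be replaced by a unit item. Hence every coefficient is at least $\alpha_0/H-\eta\alpha_0\ge\alpha_0/(2H)$. A seed coefficient is at most $H^2$, so $\alpha_0\le2H^3$. The slacks are then smaller than one, and by (L1) they are zero.

It follows that all unit items have the coefficient $\lambda=\alpha_0/(H-1)$. For large items, define $y_j=c_j-\alpha_j/\lambda$. Validity and (3) give $y\ge0$. The listed packs give $y_{j_A}=0$ and $y(A)=1$. So $y$ solves (2), and $y\le1$. It remains to show that $\lambda$ divides every coefficient.

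For an LCI, $\lambda$ is the smallest coefficient, so $\lambda=1$. For an LPI with seed set $S$, there are three cases.

1. If $S\subseteq U$, then $\lambda=H+1$ and (L1) applies.
2. If $S\cap U=\emptyset$, then $H$ divides every coefficient, including $\lambda$. For $j\in S$ we have $Hc_j=\lambda(c_j-y_j)$ and $c_j\ge3$, so $\lambda<2H$. Hence $\lambda=H$.
3. Otherwise $S$ contains a unit item and a large item $j$. Then $\lambda=H+1$ and $y_j=c_j/(H+1)>0$. By (3), $\alpha(S\cup D)\le\lambda(H-1-y_j)<\alpha_0$, contrary to (L2). □

All numbers in the construction are polynomial in $\nu$, so we have proved the following.

**Theorem 1** *It is NP-hard to distinguish between these two cases:*

*(i) $x^*$ violates an inequality that is, up to scaling, both a simple LCI and a simple LPI;*

*(ii) $x^*$ satisfies every sequentially lifted LCI and LPI.*

*This holds even if $b<n^2$, $x^*\in(0,1)^n$, $a^Tx^*\le b$, and $x^*$ has a polynomially bounded denominator. In particular, separation is strongly NP-hard for simple LCIs, general LCIs, simple LPIs and general LPIs.*

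The seeds in Proposition 1 do not depend on $y$. So the problem remains strongly NP-hard when the cover or pack is given and only the lifting order is to be chosen.

## 4 A hard knapsack for row generation

Fix an integer $K\ge1$, which will be the approximation factor, and let $d$ be large. Implicit constants may depend on $K$. We first describe a counter and then encode it with $O(d)$ items.

### 4.1 A binary counter

Let $G=K+2$ and $\xi=(s,z_d,w_d,\dots,z_1,w_1)$. For $l,k=1,\dots,d$, define the affine forms

$$t_{l,0}=G(1-z_l),\qquad t_{l,1}=Gz_l,\qquad f=(d+1)G+s,$$

$$h_0=G+K+1-\sum_{l=1}^d w_l,\qquad h_k=(k+1)G+1-z_k+w_k.$$

Let $r\in\{0,\dots,2^d-1\}$ have bits $r_1,\dots,r_d$, the least significant first. For $0\le k\le d$, the *cut* $[k,r]$ is

$$h_k+\sum_{l>k}t_{l,r_l}\le f.$$

Let $\xi^r$ be the point with $s=0$, $w=0$ and $z_l=r_l$. If $r<2^d-1$, let $k(r)$ be the position of the lowest zero bit of $r$. Obtain $\hat\xi^r$ from $\xi^r$ by setting $w_{k(r)}=K+1$.

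At both points, $t_{l,r_l}=G$ and $t_{l,1-r_l}=0$. The violation of $[k,r]$ is therefore $h_k-(k+1)G$, and

$$h_k-(k+1)G\ \begin{cases}=K+1&\text{at }\xi^r,\text{ for }k=0,\\ =K+2&\text{at }\hat\xi^r,\text{ for }k=k(r),\\ \le1&\text{in all other cases.}\end{cases}\tag{5}$$

**Lemma 2** *Consider the sequence of $2^{d+1}-1$ cuts*

$$[0,0],\ [k(0),0],\ [0,1],\ [k(1),1],\ \dots,\ [0,2^d-1].$$

*The lexicographically smallest $\xi\ge0$ satisfying all cuts before $[0,r]$ is $\xi^r$. For the cuts before $[k(r),r]$, it is $\hat\xi^r$.*

*Proof* We first check feasibility. Take a cut $[k,r']$ in the sequence with $r'<r$, and let $l$ be the highest position in which $r'$ and $r$ differ. Then $r'_l=0$, $r_l=1$ and $k\le l$. If $k<l$, the term $t_{l,r'_l}$ is zero at both points, so the cut holds by (5). If $k=l$, its violation is $1-z_l+w_l=0$. Also, $\hat\xi^r$ satisfies $[0,r]$ with equality.

The lexicographic minimum therefore has $s=0$. Suppose that it agrees with the claimed point in the positions above $l$.

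If $r_l=1$, the cut $[l,r]$ has already appeared, for the number obtained from $r$ by clearing bit $l$ and setting all lower bits. It reads $z_l\ge1+w_l$, so the minimum has $(z_l,w_l)=(1,0)$.

If $r_l=0$, non-negativity gives the claimed values, except that we must show $w_l\ge K+1$ when $l=k(r)$ and $[0,r]$ is present. In that case $z_l=0$, and the cuts $[j,r]$ with $1\le j<l$ read

$$1-z_j+w_j+G\sum_{j<i<l}(z_i-1)\le0.$$

By downward induction, $z_j-1\ge w_j\ge0$. Now $[0,r]$ gives

$$w_l\ \ge\ K+1+\sum_{j<l}\big(G(z_j-1)-w_j\big)\ \ge\ K+1.\qquad\square$$

### 4.2 Encoding the forms by items

Let $\Delta=O(d^2)$ be the sum of the constant terms of all the forms $t_{l,i}$, $h_k$ and $f$. Put

$$W=6GK,\quad \bar s=17G\Delta,\quad \lambda_l=6d^2-2l,\quad R=24d^3,\quad R'=(2d+2)(R+1).$$

We create *coded* items. Each has a *deviation* $y_j(\xi)$, which is affine in $\xi$. Certain triples of coded items are declared to be *links*. Let $\delta=2^{-\tau}$, for an odd integer $\tau\le d$ to be fixed below.

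1. Four items $o_1,\dots,o_4$ have deviation zero. Every triple of them is a link.
2. For $i=1,\dots,\tau$, three *chain* items of level $i$ have deviation $-(-1/2)^i$. Each pair of them forms a link with one fixed item of level $i-1$, or with $o_1$ if $i=1$. The last level has deviation $\delta$.
3. For each coordinate of $\xi$, one *free* item has deviation $\delta$ times that coordinate.
4. From two distinct items $i$ and $j$, one can create an item of deviation $-y_i-y_j$, which forms a link with them. With the help of $o_1$ and $o_2$, this operation negates, copies and adds deviations. Starting from the free items and the last chain level, we use it to create an item of deviation $\delta\varphi$ for each form $\varphi$ in Table 1.
5. For each item from steps 3 and 4, we create in the same way an item of opposite deviation.

**Table 1** The named coded items

| Items | Form $\varphi$ | Size $\kappa$ |
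|---|---|---|
| *tags* $(l,i)$ | $t_{l,i}$ | $\lambda_l$ |
| *heads* $k=0,\dots,d$ | $h_k$ | $R-1-\sum_{l>k}\lambda_l$ |
| $p$ | $f$ | $R$ |
| *shadows* | $\pm Wz_l,\ \pm Ww_l$ | $R+1$ |
| $p'$ | $2W\Delta+2s$ | $R'$ |
| *lower bound items* | $-3Ws,\ -3Wz_l,\ -3Ww_l$ | $R'+1$ |
| *upper bound item* | $s-\bar s$ | $R'+1$ |

Step 4 needs $O(d)$ operations, since the constants in the $h_k$ and the partial sums of $w$ can be built incrementally, and the other constants by doubling. Every non-chain item has deviation $\delta\varphi_j$, where $\varphi_j$ does not depend on $\tau$ and has integer coefficients polynomial in $d$. The deviations on a link sum to 0 or 1. By step 5, the sum of all deviations does not depend on $\xi$.

The items $o_1$ and $o_2$ have size zero. All other coded items not in the table have size $R'+1$. The sizes have the following property:

- **(S)** A set of total size at most $R$ contains at most one head. If it contains head $k$, it has at most $d-k$ tags. If it has $d-k$ tags from different positions, those positions are $k+1,\dots,d$.

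Indeed, each head has size above $R/2$. Any $d-k+1$ tags have size at least $6d^2(d-k)+2$. Any other choice of $d-k$ different positions has size at least $\sum_{l>k}\lambda_l+2$.

Let $\nu$ be $3d$ plus the number of non-chain coded items. Number the coded items within $\{1,\dots,\nu\}$ and, with $\gamma$ as in Lemma 1, put

$$L=10\sum_{j=1}^{\nu}(\gamma_j+1),\qquad c_j=L\kappa_j+10\gamma_j.$$

The $c$-sums of distinct triples then differ by at least 10.

### 4.3 The knapsack

Let $T=2^\Lambda$ be the smallest power of two with $T\ge10L(R'+2)$, so that every $c_j<T/10$. Let $\pi$ be the largest power of $1/2$ with $(\nu+6)\Lambda\pi\le1/100$.

Write $X=\sum_l(|z_l|+|w_l|)$, and call $\xi$ *small* if $X+|s|\le22G\Delta$. We now fix $\tau$ as the least odd positive integer such that

$$\sum_{j\text{ non-chain}}|y_j(\xi)|<\pi/2\qquad\text{for all small }\xi.\tag{6}$$

Then $\tau=O(\log d)$, so $\tau\le d$ as required.

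Table 2 defines the set $J$ of *light* items. Each has a weight and a *value*. The values depend on $\xi$ and on one more real parameter $\omega$.

**Table 2** The light items

| Items | Value $\beta_j$ | Weight $a_j$ |
|---|---|---|
| three *binary* items for each $i=0,\dots,\Lambda$ | $2^i$ | $2^i+\pi$ |
| coded items | $c_j+\frac13+y_j(\xi)$ | $c_j+\frac13+y_j(0)+\Lambda\pi$ |
| $e$ | $0$ | $1/4$ |
| $q$ | $T+\delta\omega$ | $T-1/8$ |

The binary items of value $T$ are the *top* items. For an integer $0\le v<T$, let $B(v)$ be a set of at most $\Lambda$ binary items of total value $v$. The sum $\Sigma=\beta(J\setminus\{q\})$ is a constant, and $\Sigma<T^2/2$.

A *bound triple* consists of a lower or upper bound item together with $o_1$ and $o_2$. For a bound triple $A$, put $v_A=c(A)+1$. For a link $A$, let $v_A$ be the integer $\beta(A)$.

The capacity is $b=T^3$. Table 3 defines the *heavy* items. The weight of a heavy item is $b$ minus its *room*.

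**Table 3** The heavy items

| Item | Room | Threshold $\theta$ | Reference sets |
|---|---|---|---|
| $g_i$, $0\le i\le\Lambda$ | $2^i+2\pi$ | $2^i$ | each binary item of value $2^i$; if $i\ge1$, one pair of binary items of value $2^{i-1}$ |
| $g_A$, $A$ a link | $v_A+3\Lambda\pi$ | $v_A$ | $A$; $B(v_A)$ |
| $g_A$, $A$ a bound triple | $v_A+3\Lambda\pi$ | $v_A$ | $B(v_A)$ |
| $g$ | $T+\pi+a_p$ | $T+\beta_p$ | $p$ with one top item |
| $g'$ | $T+\pi+a_{p'}$ | $T+\beta_{p'}$ | $p'$ with one top item |

The set $J$ is a pack. A pack contains at most one heavy item and, if it contains one, at most one top item. Each reference set has value $\theta$ and forms a pack with its heavy item, called a *reference pack*. For a bound triple $A$, we call $A\cup\{g_A\}$ a (lower or upper) *bound pack*.

There are $n=\Theta(d)$ items. Multiplying the weights and capacity by $3/\delta$ makes them integers bounded by a polynomial in $n$. We keep the unscaled numbers below.

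### 4.4 The violated packs

When $\beta(J)>0$, put $u=1/\beta(J)$ and define the point $\alpha(\xi,\omega)$ as follows. A light item $j$ has coordinate $u\beta_j$, and a heavy item has coordinate $1-u\theta$.

The coordinate of $q$ is $\beta_q/(\Sigma+\beta_q)$. It depends only on $\omega$ and is strictly increasing. If $\xi$ is small and $\omega\ge0$, then $\alpha(\xi,\omega)\in[0,1]^n$.

A pack made of a heavy item and a light set $Q$ has violation $u(\beta(Q)-\theta)$. **We measure such violations in units of $u\delta$.** For example, the violation of a bound pack is the form of its bound item.

**Lemma 3** *Suppose that $\alpha(J)=1$, that $\alpha(P)=1$ for every reference pack $P$, that $\alpha_e=0$ and that $\alpha_q<1$. Then $\alpha=\alpha(\xi,\omega)$ for a unique pair $(\xi,\omega)$.*

*Proof* The packs of the items $g_i$ show that, for some $u$, each binary item of value $2^i$ has coordinate $2^iu$. The packs of a link $A$ then give $\alpha(A)=uv_A$.

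These equations determine all coded coordinates from $u$ and the free coordinates. Indeed, step 1 and each level of step 2 give nonsingular systems, and each later link introduces one new item. So $\alpha_j=u\beta_j(0)+y_j(\xi')-y_j(0)$ for all coded $j$, for a unique $\xi'$.

Summing gives $u\Sigma+\alpha_q=1$, whence $u>0$. Take $\xi=\xi'/u$ and $\beta_q=\alpha_q/u$. The reference packs determine the heavy coordinates. □

**Lemma 4** *If $\xi$ is small and $\omega\ge0$, every pack without $q$ that is violated by $\alpha(\xi,\omega)$ is a bound pack.*

*Proof* Subsets of $J$ are not violated. Consider a heavy item, and a set $Q\subseteq J\setminus\{q\}$ that fits in its room.

Define the *excess* of $Q$ as its weight minus its value at $\xi=0$. This is a multiple of $\pi$. The room exceeds the threshold at $\xi=0$ by an *allowance* of $2\pi$, $3\Lambda\pi$ or $(\Lambda+1)\pi$.

If the excess is larger than the allowance, then $\beta(Q)-\theta\le-\pi$ at $\xi=0$. By (6), this difference stays negative for small $\xi$. If $Q$ has no coded item, its value is an integer no larger than the room, and hence at most $\theta$. These two cases settle the items $g_i$. We may now assume that $Q$ has a coded item and that its excess is within the allowance.

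Take $g_A$. All deviations at $\xi=0$ lie in $\{\frac12,-\frac14\}\cup[-\frac1{16},\frac18]$. So the fractional part of the value of one coded item lies in $[\frac1{12},\frac56]$, and the sum of two such parts lies in $[\frac16,\frac{11}{12}]\cup[\frac{53}{48},\frac53]$. If $Q$ has one or two coded items, its value at $\xi=0$ is thus at least $1/12$ from every integer. That value is at most $v_A+1/100$, hence at most $v_A-1/12$, and (6) applies. Otherwise $Q$ consists of exactly three coded items. Then either $Q=A$, or $c(Q)\le c(A)-10$ and $\beta(Q)<v_A$. If $A$ is a link, $Q=A$ gives no violation.

Finally, take $g$; the case of $g'$ is the same. Now $Q$ consists of one coded item $j$ and at most one binary item. Without a top item, $\beta(Q)<T$. With one, either $j=p$ or $c_j\le c_p-10$. In each case $\beta(Q)\le\theta$. □

We turn to the packs that contain $q$ and a heavy item. The heavy item must be $g_\Lambda$, $g$ or $g'$. The three *limit packs*

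$$\{g_\Lambda,q\},\qquad\{g,q,p\},\qquad\{g',q,p'\}$$

are maximal, since each leaves less than $1/4$ unused. Each has violation $\omega$.

The remaining packs are of two kinds. The first is $\{g,q\}\cup Q$, where $Q$ has size at most $R$ and consists of tags, heads, binary items and items from $\{e,o_1,o_2\}$. The second is $\{g',q\}\cup Q$, where $Q$ has size at most $R'$ and may also contain $p$ and shadows.

Define the *nominal value* of $Q$ as its value with the deviations omitted. It is a multiple of $1/3$ and is at most $a(Q)$. The space left by $\{g,q\}$ lies between $c_p+\frac13+\frac18$ and $c_p+\frac12$. So the nominal value is at most $c_p+\frac13$, and at most $c_p$ if $e\in Q$. Call the pack *critical* if the nominal value equals $c_p+\frac13$. A critical pack does not contain $e$, and its violation is

$$\omega+\sum_{j\in Q\text{ coded}}\varphi_j-f.\tag{7}$$

Any set of heads and tags of size at most $R-1$ extends to a critical pack with no further heads or tags. One adds at most two of $o_1,o_2$ to correct the fractional part, and then a set $B(v)$. The result fits, because its weight exceeds its nominal value by less than $1/8$. All of this applies equally to $g'$, $p'$ and $R'$. We call the corresponding packs *guards*.

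**Lemma 5** *At the point $\alpha(\xi,\omega)$:*

*(a) every critical pack has violation at most $\omega-s+\Delta+3GX$;*

*(b) some guard has violation at least $\omega-s+W(X-2\Delta)$;*

*(c) if $\omega=0$, $\xi$ is small, $X\le\Delta$ and $s\ge-\Delta$, every violated pack is critical or a bound pack.*

*Proof* The absolute values of the forms of all tags and heads, together with the constant term of $f$, sum to at most $\Delta+3GX$. With (7), this gives (a).

For (b), extend to a guard the set made of $p$ and the shadows with positive form. Its violation is $\omega+f+WX-2W\Delta-2s$.

For (c), Lemma 4 covers the packs without $q$. Subsets of $J$ and limit packs are not violated. Nor, by (6), is a pack whose nominal value falls short by $1/3$ or more. A guard has violation at most

$$\Delta+3GX+WX+\max\{s,0\}-2W\Delta-2s\ \le\ (3+3G-W)\Delta\ \le\ 0.\qquad\square$$

### 4.5 The points to be separated

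Consider the following list of linear functions of $\alpha$:

1. $\alpha(J)$;
2. $\alpha(P)$ for each reference pack $P$, in any fixed order;
3. $-\alpha_e$, and then $\alpha_q$;
4. $-\alpha_j$ for the free items $j$, in the order $s,z_d,w_d,\dots,z_1,w_1$.

Call those in groups 1–3 the *leading* functions. By Lemma 3, a point has the same leading values as $\alpha(0,0)$ if and only if it has the form $\alpha(\xi,0)$. Among such points, maximising group 4 lexicographically means minimising $\xi$ lexicographically. The whole list singles out $\alpha(0,0)$, so its coefficient vectors $m_1,m_2,\dots\in\{-1,0,1\}^n$ span $\mathbb R^n$.

Let $x^*$ be a positive multiple of $\sum_i\varepsilon^im_i$, where $\varepsilon=1/(4n(n!)^2)$. Define $x^\circ$ in the same way, but with the opposite sign for the free item of $s$. Both vectors are positive, since the first nonzero entry in each coordinate is $+1$.

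For any pool, each vertex of the restricted LP has a common denominator of at most $n!$, by Cramer's rule. If a listed function differs at two vertices, the difference therefore lies between $1/(n!)^2$ and $n$. It follows that **for every pool, the restricted LP has a unique optimum, namely the lexicographic maximum of the list.**

## 5 On Boccia's algorithm and its enhancements

We allow much more freedom than [4] or [15]. A *$K$-approximate rule* may add any non-empty set of packs in a round, provided that each has at least $1/K$ times the maximum violation. It may inspect $x^*$ and use unlimited computation. Some restriction on violation is necessary, since a rule that knew an optimal basis could finish after adding at most $n$ packs. Packs are never removed from the pool during a call.

### 5.1 Running the counter

Call a pool *ready* if it contains no critical pack and its optimum for $x^*$ has the form $\alpha(\xi,0)$.

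**Proposition 3** *Start from a ready pool, and use a rule that is $K$-approximate at all points of the form $\alpha(\xi,0)$. Then at least $2^{d+1}-1$ rounds are needed for $x^*$, and $\alpha(\xi^{2^d-1},0)$ occurs as an optimum.*

*Proof* Adding packs cannot improve the leading values. So the optimum keeps the form $\alpha(\xi,0)$ for as long as some point of that form is feasible. By Lemma 5(c), $\alpha(0,0)$ is feasible until a critical pack is added.

Suppose that the pool is ready but lacks a lower bound pack. Take the first coordinate of $\xi$ whose lower bound pack is missing. By Lemma 5(c), it is feasible to set this coordinate to $-\Delta$ and all others to zero. At the optimum, the earlier coordinates are therefore zero, and this one is at most $-\Delta$.

Let $-Y$ be the smallest coordinate of the optimal $\xi$. Then $Y\ge\Delta$ and $0\le-s\le Y$. Some bound pack has violation $3WY$ and, by Lemma 5(b), some guard has violation at least $W(X-2Y)$. Averaging, the maximum violation is at least

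$$W(X+Y)/2=3GK(X+Y)>K(2Y+3GX).$$

By Lemma 5(a), critical packs have violation at most $2Y+3GX$. So the algorithm does not stop, no critical pack is added, and the pool stays ready. Eventually we reach a ready pool that enforces $\xi\ge0$. Its optimum is $\alpha(\xi^0,0)$.

Now consider $\alpha(\xi^r,0)$ or $\alpha(\hat\xi^r,0)$. Here $X\le d+K+1\le\Delta$ and all bound packs are satisfied. By Lemma 5(c), only critical packs can be violated.

The tags $(l,r_l)$ have form $G$, and the other tags have form zero. By (7), a critical pack without a head is not violated. By (5), one with head $k$ is violated only if it has at least $d-k$ tags of form $G$. By (S), its tags are then exactly $(l,r_l)$ for $l>k$, so it imposes the cut $[k,r]$ on $\xi$. Such a pack exists for every $k$, since its head and tags have size $R-1$.

Since $(K+1)/K>1$, (5) shows that the rule can add only packs imposing $[0,r]$ at $\xi^r$, and only packs imposing $[k(r),r]$ at $\hat\xi^r$. By induction and Lemma 2, the successive optima correspond to $\xi^0,\hat\xi^0,\xi^1,\hat\xi^1,\dots,\xi^{2^d-1}$. □

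The next lemma shows that the heuristic-first rule meets the hypothesis of Proposition 3.

**Lemma 6** *If $\alpha(\xi,\omega)\in[0,1]^n$ and $\beta_q\le\Sigma$, the heuristic of Subsect. 2.3 finds no violated pack at this point.*

*Proof* We have $u\ge1/T^2$, so the top items have profit-to-weight ratio at least $1/(2T^2)$. Heavy items have ratio at most $2/T^3$. The greedy scan therefore takes all three top items before meeting a heavy item. It ends with a subset of $J$ of profit $\alpha(J)=1$. A better pack must contain a heavy item, and reaching one requires deleting two top items. □

### 5.2 Warm starts

**Proposition 4** *Solve (1) for $x^\circ$ to optimality, with any initial pool and any rule. The binding packs of the final pool form a ready pool.*

*Proof* Let $\xi^\circ$ have $s=\bar s$ and $z=w=0$. By Lemma 5(a) and (c), $\alpha(\xi^\circ,0)$ satisfies all packs, and all critical packs strictly.

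This point attains the upper bound 1 in groups 1 and 2 of the list, and has $\alpha_e=0$. So the optimum of (1), for either $x^\circ$ or $x^*$, does the same. The limit pack $\{g_\Lambda,q\}$ then bounds $\alpha_q$ by the coordinate of a top item. Lemma 3 applies and gives $\omega\le0$, so $\omega=0$ by optimality. For $x^\circ$, the bound packs now show that the optimum is $\alpha(\xi^\circ,0)$.

Deleting the non-binding packs removes every critical pack and leaves the optimum unchanged. Since $x^\circ$ and $x^*$ have the same leading functions, the resulting pool is ready. □

### 5.3 Cold starts

Call a rule *regular* if every pack that it returns either has no item with $\alpha_j=0$ or contains the lightest item. This holds if zero-profit items are left out. It still holds if the pack is afterwards completed greedily, lightest item first. Ties may otherwise be broken arbitrarily.

**Proposition 5** *From a cold start for $x^*$, a regular exact or heuristic-first rule reaches a ready pool.*

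*Proof* In the first round, $\alpha=(1,\dots,1)$. A pack with a heavy item omits at least two light items, so both rules return $J$.

If no critical pack is ever returned, the final pool is ready, because the optimum of (1) has the form $\alpha(\xi,0)$ by the previous proof. Otherwise, consider the first round in which a critical pack is returned, and let $\alpha$ be the optimum in that round. We show that $\alpha=\alpha(\xi,0)$ for some $\xi$.

The returned pack does not contain the lightest item $e$. By regularity, all its items have positive profit. They include $q$ and another light item, so $0<\alpha_q<1$.

*Step 1: the reference packs are tight.* Since $\alpha(0,0)$ is feasible, we have $\alpha(J)=1$, and the vector $\psi=(\alpha(P)-1)_P$ over the reference packs is lexicographically non-negative. Define $\alpha'_q=0$ and

$$\alpha'_j=\frac{\alpha_j}{1-\alpha_q}\quad(j\in J\setminus\{q\}),\qquad \alpha'_j=\max\Big\{0,\frac{\alpha_j-\alpha_q}{1-\alpha_q}\Big\}\quad(j\text{ heavy}).$$

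Then $\alpha'(J)=1$. A pool pack $P$ whose heavy item is positive in $\alpha'$ has $\alpha'(P)\le(\alpha(P)-\alpha_q)/(1-\alpha_q)\le1$. Hence $\alpha'$ is feasible.

Each reference pack contains a heavy item and omits $q$, so $\alpha'(P)-1\ge\psi_P/(1-\alpha_q)$. If $\psi\ne0$, then $\alpha'$ is lexicographically better than $\alpha$. Thus $\psi=0$. Comparison with $\alpha(0,0)$ and Lemma 3 now give $\alpha_e=0$ and $\alpha=\alpha(\xi,\omega)$ with $\omega\ge0$.

*Step 2: the returned pack is most violated.* Some pool pack contains both $q$ and a heavy item. Otherwise, the point equal to 1 on $q$ and on all heavy items, and 0 elsewhere, would be feasible and better than $\alpha$. So $\beta_q$ is at most some threshold, and hence at most $\Sigma$. By Lemma 6, the pack came from the exact routine.

*Step 3: $\omega=0$.* Comparing the returned pack with a guard, Lemma 5 gives $W(X-2\Delta)\le\Delta+3GX$. Since $W\ge6G$, we obtain $X\le5\Delta$. Comparing it with a limit pack gives $s\le\Delta+3GX<\bar s$.

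Suppose that $\omega>0$. Then no limit pack is in the pool. Increase both $s$ and $\omega$ by $\bar s-s$, leaving $z$ and $w$ unchanged. The new $\xi$ is small. We check the pool packs that contain a heavy item:

- The bound packs for $s$ are satisfied, and the forms of the other bound items have not changed.
- All other packs without $q$ are satisfied, by Lemma 4.
- For a pack containing $g$ and $q$, the value of the light items and the threshold rise equally.
- For a pack containing $g'$ and $q$, only $q$ and possibly $p$ gain value. The threshold rises by twice the gain of each.

The new point is feasible. It agrees with $\alpha$ on all listed functions before $\alpha_q$, and its coordinate for $q$ is larger. This contradicts optimality. □

### 5.4 The lower bound

**Theorem 2** *For each fixed integer $K\ge1$, there is an infinite family of knapsacks with $b=n^{O(1)}$, and points $x^\circ,x^*\in KP(a,b)\cap(0,1)^n$ of polynomial encoding length, with the following properties.*

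*(a) Suppose that (1) is solved to optimality for $x^\circ$, by any rule, and that the call for $x^*$ is warm-started from the binding packs. Then every $K$-approximate rule, and the heuristic-first rule, needs $2^{\Omega(n)}$ rounds for $x^*$.*

*(b) From a cold start, every regular exact or heuristic-first rule needs $2^{\Omega(n)}$ rounds for $x^*$.*

*Every restricted LP has a unique optimum, and its value exceeds one throughout the rounds counted.*

*Proof* The bounds follow from Propositions 3–5, Lemma 6 and $n=\Theta(d)$. Uniqueness was shown in Subsect. 4.5.

It remains to scale the two points, which does not affect the rounds. The point $\alpha(\xi^{2^d-1},0)$ is the unique optimum of a restricted LP and violates a pack. Its objective value therefore exceeds that of (1). Scale $x^*$ so that the mean of these two values is one, and scale $x^\circ$ so that (1) has value below one. Both points then lie in $KP(a,b)$. Their coordinates are below one, since every unit vector is feasible for (1). The list in Subsect. 4.5 has $O(n)$ members, so the encoding lengths are polynomial. □

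No pack is added twice, so the algorithm never needs more than $2^n$ rounds. The bound is thus tight up to the constant in the exponent.

Since every variable is fractional, restricting the LP to the fractional variables, as in [4,15], removes nothing. Since $x^*\in KP(a,b)$, no preliminary search for LCIs can avoid the call. Stopping as soon as the LP value falls to one does not help either.

## 6 Concluding remarks

Unless $P=NP$, sequentially lifted inequalities are harder to separate on small-weight knapsacks than both the weaker extended cover inequalities and the stronger general facets. The difficulty already lies in choosing the lifting order. For general facets, a pseudo-polynomial algorithm exists [5], but row generation does not provide one, even with the enhancements of [15].

The results have limits. Theorem 1 does not cover simultaneous lifting, such as the superadditive procedure in [1]. The points in Theorem 2 have exponentially large denominators, so the theorem concerns exact separation and gives no bound for a fixed optimality tolerance. It also does not cover stabilised methods, or the removal of packs during a call. Finally, we do not know whether the cold-start bound extends to all $K$-approximate rules.

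## References

1. Atamtürk, A.: Cover and pack inequalities for (mixed) integer programming. Ann. Oper. Res. **139**, 21–38 (2005)
2. Avella, P., Boccia, M., Vasilyev, I.: A computational study of exact knapsack separation for the generalized assignment problem. Comput. Optim. Appl. **45**, 543–555 (2010)
3. Balas, E.: Facets of the knapsack polytope. Math. Program. **8**, 146–164 (1975)
4. Boccia, M.: Using exact knapsack separation for the single-source capacitated facility location problem. Working paper, University of Sannio (2006)
5. Boyd, E.A.: A pseudo-polynomial network flow formulation for exact knapsack separation. Networks **22**, 503–514 (1992)
6. Chen, W.-K., Dai, Y.-H.: On the complexity of sequentially lifting cover inequalities for the knapsack polytope. Sci. China Math. **64**, 211–220 (2021)
7. Del Pia, A., Linderoth, J., Zhu, H.: On the complexity of separating cutting planes for the knapsack polytope. arXiv:2111.06556 (2021)
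8. Friedmann, O.: A subexponential lower bound for Zadeh's pivoting rule for solving linear programs and games. In: Proceedings of IPCO 2011, pp. 192–206. Springer (2011)
9. Garey, M.R., Johnson, D.S.: Computers and Intractability. Freeman, San Francisco (1979)
10. Gilmore, P.C., Gomory, R.E.: A linear programming approach to the cutting-stock problem. Oper. Res. **9**, 849–859 (1961)
11. Gu, Z., Nemhauser, G.L., Savelsbergh, M.W.P.: Lifted cover inequalities for 0-1 integer programs: complexity. INFORMS J. Comput. **11**, 117–123 (1999)
12. Hiriart-Urruty, J.-B., Lemaréchal, C.: Convex Analysis and Minimization Algorithms II. Springer, Berlin (1993)
13. Hoffman, K.L., Padberg, M.W.: Improving LP-representations of zero-one linear programs for branch-and-cut. ORSA J. Comput. **3**, 121–134 (1991)
14. Itai, A.: Two-commodity flow. J. ACM **25**, 596–611 (1978)
15. Kaparis, K., Letchford, A.N.: Separation algorithms for 0-1 knapsack polytopes. Math. Program. **124**, 69–91 (2010)
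16. Kelley, J.E.: The cutting-plane method for solving convex programs. J. SIAM **8**, 703–712 (1960)
17. Klabjan, D., Nemhauser, G.L., Tovey, C.: The complexity of cover inequality separation. Oper. Res. Lett. **23**, 35–40 (1998)
18. Van Roy, T.J., Wolsey, L.A.: Solving mixed integer programming problems using automatic reformulation. Oper. Res. **35**, 45–57 (1987)
19. Wolsey, L.A.: Faces for a linear inequality in 0-1 variables. Math. Program. **8**, 165–178 (1975)
20. Zhang, B.H., Sandholm, T.: Exponential lower bounds on the double oracle algorithm in zero-sum games. arXiv:2405.06797 (2024)
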